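# Multi-Pass Memory Lower Bounds for Learning Single-Index Models under Polylogarithmic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for a Gaussian single-index model with generative exponent $k$ use about $d^{k/2}$ samples. For algorithms that reuse their data, unconditional lower bounds of this order have relied on communication complexity, and they require the signal strength $\lambda$ to be polynomially small in the dimension $d$. We prove such bounds when $\lambda$ is as large as an inverse power of $\log d$. For even $k$, every algorithm with nearly linear memory and polylogarithmically many passes then needs $d^{k/2}/\lambda^2$ samples, up to logarithmic factors. The same holds for non-Gaussian component analysis. The main ingredient is an approximation theorem, which compares the likelihood ratio of the memory state with the conditional expectation of a low-degree likelihood ratio, for any number of passes. We combine it with a moment inequality for Gaussian tensor networks. As a second application, learning $n$-bit parities with constant noise, using $T$ passes and $s$ bits with $Ts\le n^{2-\varepsilon}$, requires $2^{\Omega(n^{\varepsilon/3})}$ samples.

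**Keywords:** single-index models, generative exponent, memory–sample tradeoffs, multi-pass algorithms, low-degree likelihood ratio, parity with noise.

## 1 Introduction

In a single-index model, the label depends on a Gaussian input $x\in\mathbb R^d$ through one unknown direction $v$. About $d$ samples determine $v$. Statistical-query algorithms and low-degree polynomials need about $d^{k/2}$, where $k$ is the *generative exponent* of the link (Damian et al., 2024).

Lower bounds for these restricted models do not automatically apply to training procedures. For example, gradient descent with reused samples can beat the correlational-query bound (Dandi et al., 2024; Lee et al., 2024). It is therefore natural to restrict only the resources of the learner: $N$ samples, $T$ passes over them, and $s$ bits of memory.

Dudeja and Hsu (2024) proved that $N\lambda^2Ts\ge d^{\lfloor k/2\rfloor+1-o(1)}$ is necessary for tensor PCA, where $\lambda$ is the signal strength. They obtained the same bound for non-Gaussian component analysis (NGCA) and related generalized linear models, but only for polynomially small $\lambda$. As Section 4.1 explains, their reduction needs such a restriction once $k\ge6$. This leaves open whether a few additional passes can beat the generative exponent when the signal is stronger.

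We show that they cannot, for even $k$ and signals as strong as $1/\mathrm{polylog}(d)$. Our contributions are as follows.

1. **A low-degree approximation theorem.** We reduce multi-pass lower bounds to bounds on how well a single short message can predict low-degree polynomials of the data (Section 2).

2. **A compression inequality for Hermite sums.** We prove the required bounds for Gaussian data, using matrix concentration and a decomposition of tensor networks into trails (Section 3).

3. **Resource bounds for single-index models and NGCA.** Up to logarithms, every successful algorithm has $N\lambda^2Ts\gtrsim d^{\lfloor k/2\rfloor+1}$ or $Ts\gtrsim d\lambda^{-2/k}$ (Section 4). The link function is arbitrary.

4. **An application to noisy parities.** We obtain superpolynomial sample lower bounds against polynomially many passes (Section 5).

The Gaussian results do not reach constant signal strength. For odd $k$ they keep the $\sqrt d$ gap of Dudeja and Hsu.

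### Related Work

*Memory lower bounds.* The branching-program method of Raz (2017) and Garg et al. (2018) gives strong one-pass bounds, including for noisy parities (Garg et al., 2021). Lyu et al. (2023) extend it to any constant number of passes, and their bounds become trivial after about $\log\log n$ passes. The preprint arXiv:2612.42591 adapts the method to smoothed NGCA. It proves a one-pass memory bound $\Omega(d^2/N^{4/k})$ for even $k$, which gives $N\ge d^{k/4-o(1)}$ at nearly linear memory. Garg et al. (2026) prove multi-pass bounds for detecting sparse planted structures.

*Techniques.* We truncate the likelihood ratio by the number of samples in each term, as in Brennan et al. (2021). Recursive halving of a computation with narrow cuts appears in Impagliazzo et al. (1994). Passing from low to high degrees is familiar from Fourier analysis of branching programs (Chattopadhyay et al., 2018; Forbes and Kelley, 2018). Our moment bound is in the spirit of Latała (2006). Its proof uses the iterated matrix Khintchine method, for which see Bandeira et al. (2025).

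### Overview

Sections 2 and 3 develop the two tools, and Sections 4 and 5 apply them. All proofs are in the appendix. Table 1 compares the results with earlier work.

| Object | Earlier work | This paper |
|---|---|---|
| Tradeoff $N\lambda^2Ts\gtrsim d^{\lfloor k/2\rfloor+1}$ | Polynomially small $\lambda$ | Whenever $Ts\ll d\lambda^{-2/k}$ (Theorem 4) |
| Nearly linear memory, even $k$, $\lambda=1/\mathrm{polylog}(d)$ | One pass: $N\gtrsim d^{k/4}$ | Polylogarithmically many passes: $N\gtrsim d^{k/2}$ (Corollary 5) |
| Superpolynomial sample bounds for noisy parity | About $\log\log n$ passes at most | Any $T$ with $Ts\le n^{2-\varepsilon}$ (Theorem 6) |

*Table 1: Summary of results, with logarithmic factors omitted.*

### Notation

We write $[N]=\{1,\dots,N\}$ and use $|\cdot|$ for the Euclidean norm of a vector or tensor. The orthonormal Hermite polynomials are $h_q$. For $k\ge2$ and $d\ge3$, put
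$$\kappa=\lfloor k/2\rfloor,\qquad \Gamma=\log(Nd).$$
The letter $C$ denotes a universal constant that may change between lines. Subscripts indicate dependence on parameters.

## 2 Low-Degree Approximation of Multi-Pass Algorithms

This section applies to any learning problem. A parameter $v$ is drawn from a prior. The samples $Z_1,\dots,Z_N$ are then i.i.d. from a law $P_v$ with density $\ell_v$ relative to a reference law $P_0$.

Unless stated otherwise, $\mathbb E$ and $\|\cdot\|_p$ refer to the *reference experiment*. In it, the samples have law $P_0^{\otimes N}$ and $v$ is drawn independently from the prior. In $\mathbb E_0[\,\cdot\mid\tau]$, the parameter $v$ is held fixed.

### 2.1 The computational model

**Definition (Multi-pass algorithm).** An $(N,T,s)$-algorithm has a state in $\{0,1\}^s$ and reads $Z_1,\dots,Z_N$ in order, $T$ times. Each update is an arbitrary measurable function of the state, the current sample, its position and the pass number. The output is a function of the final state. A random seed is available at no memory cost.

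All our bounds hold for every seed, so we treat the algorithm as deterministic. For an interval $I\subseteq[N]$, its *boundary statistic* $\tau_I$ lists the states immediately before and after $I$ in every pass. It takes at most $2^{2Ts}$ values. The final state is a function of $\tau_{[N]}$.

### 2.2 The approximation theorem

Fix integrable functions $g_v$ with $\int g_v\,dP_0=0$, intended to approximate $\ell_v-1$. Fix also an integer $J\ge1$. Define
$$e_j(I)=\sum_{S\subseteq I,\ |S|=j}\ \prod_{i\in S}g_v(Z_i),$$
$$L_I=\mathbb E_0\Big[\prod_{i\in I}\ell_v(Z_i)\,\Big|\,\tau_I\Big],\qquad A_I=\mathbb E_0\Big[\sum_{j=0}^Je_j(I)\,\Big|\,\tau_I\Big].$$
Thus $L_{[N]}$ is the likelihood ratio of $\tau_{[N]}$. When $I$ is split into adjacent intervals $I'$ and $I''$, set
$$R_{I',I''}=\sum_{\substack{j',j''\le J\\ j'+j''>J}}e_{j'}(I')\,e_{j''}(I'').$$

**Theorem 1 (Low-degree approximation).** *Let $p>2$, $M\ge2$ and $H=\lceil\log_2N\rceil$. Suppose that, for all intervals and all such splits,*
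$$\|\ell_v-1-g_v\|_1\le\delta,\qquad \|A_I\|_p\le M,\qquad \big\|\mathbb E_0[R_{I',I''}\mid\tau_I]\big\|_1\le\eta .$$
*Then*
$$\|L_{[N]}-A_{[N]}\|_1\le M^{4H}\big(\delta+2\eta+4M^{4-p}\big).$$

Each term in the hypotheses involves at most $2J$ samples. We will verify the hypotheses for *every* statistic with $2^{2Ts}$ values, however it is computed.

The proof needs no upper bound on $L_I$. Since $L_I$ and $A_I$ have the same mean, it suffices to bound $L_I$ from below, and this permits truncation at every level of the recursion.

## 3 Compression Inequalities for Hermite Sums

This section bounds what a short message can reveal about products of Hermite sums. Let $Z_i=(x_i,y_i)$ and $P_0=\mathcal N(0,I_d)\otimes P_Y$. Let $v$ be uniform on the unit sphere.

**Proposition 2 (Compression inequality).** *Let $I_1,\dots,I_j\subseteq[N]$ be disjoint. Let $q_1,\dots,q_j\ge k$ be integers with sum $D$, and let $a_1,\dots,a_j$ be functions bounded by $1$ in absolute value. Put*
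$$F=\prod_{c=1}^j\ \sum_{i\in I_c}a_c(y_i)\,h_{q_c}(\langle v,x_i\rangle).$$
*Let $\beta\ge1$ and $p\ge2$. If a statistic $\tau$ of the samples takes at most $2^{2\beta d}$ values, then*
$$\big\|\mathbb E_0[F\mid\tau]\big\|_p\le2\big(CpD^2\sqrt\Gamma\big)^D\prod_{c=1}^j\max\Big\{\beta^{q_c},\frac{\beta N}{d^\kappa}\Big\}^{1/2}.$$

The first term in the maximum accounts for individual samples stored in the message. The second accounts for averages over all samples.

The proof reduces $F$ to the following objects. A *network* has nodes $c\in[j]$, and node $c$ carries $q_c\ge k$ *legs*, for a total of $D$ legs. A partial matching $\mathcal M$ pairs some legs, possibly within a node. The remaining legs are *free*.

Each leg $e$ has an independent standard Gaussian $N\times d$ matrix $G_e$, with rows $G_e[i]$. For coefficients $|a_{c,i}|\le1$, define
$$U=d^{-D/2}\sum_{i_1,\dots,i_j\in[N]}\ \prod_ca_{c,i_c}\prod_{\{e,e'\}\in\mathcal M}\big\langle G_e[i_e],G_{e'}[i_{e'}]\big\rangle\ \bigotimes_{e\text{ free}}G_e[i_e],\tag{1}$$
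where $i_e=i_c$ if $e$ belongs to node $c$. Two nodes are adjacent if they have matched legs. The network is *open* if every connected component has a free leg.

**Lemma 3 (Moments of open networks).** *For an open network, every $m\ge d$ and every fixed unit tensor $w$,*
$$\|\langle U,w\rangle\|_m\le\big(C\sqrt{D\Gamma}\big)^D\prod_c\max\Big\{\Big(\frac md\Big)^{q_c},\ \frac md\cdot\frac N{d^\kappa}\Big\}^{1/2}.$$

Components without free legs need not satisfy this bound. They contribute factors that do not depend on $v$, so only their low moments will be needed.

## 4 Lower Bounds for Single-Index Models and NGCA

### 4.1 Why communication arguments need a weak signal

We first describe the obstacle informally. The usual reduction distributes the samples among machines, each of which broadcasts $Ts$ bits. About $d/\lambda^2$ samples determine $v$, so there must be at least $N\lambda^2/d$ machines. Each machine can broadcast about $Ts/d$ samples.

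The distributed problem is therefore easy once $N\lambda^2Ts\gg d^3/\lambda^2$. For $\lambda=d^{-o(1)}$, this threshold is $d^{3+o(1)}$ for every $k$. A stronger bound must use the fact that a streaming algorithm forgets its earlier states.

### 4.2 The resource bound

**Assumption 1 (Hermite coefficients).** For some $0<\rho\le1/4$,
$$\ell_v(x,y)=1+\sum_{q\ge k}\zeta_q(y)h_q(\langle v,x\rangle),\qquad\|\zeta_q\|_{L^r(P_Y)}\le(\rho\sqrt r)^q\quad\text{for all }r\ge2 .$$
We write $\lambda=\rho^k$.

**Example 1 (Single-index models).** Let $x\sim\mathcal N(0,I_d)$ and $z=\rho\langle v,x\rangle+\sqrt{1-\rho^2}\,\xi$, with $\xi$ an independent standard Gaussian. Let $y$ be any function of $z$, possibly randomized. Mehler's formula gives $\zeta_q(y)=\rho^q\,\mathbb E[h_q(z)\mid y]$, with the expectation taken under this model.

The generative exponent is the first $q\ge1$ for which $\zeta_q\ne0$, and it does not depend on $\rho$. Assumption 1 holds with this $k$, because $\|h_q(z)\|_r\le r^{q/2}$.

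**Example 2 (NGCA).** Let $W$ match the first $k-1$ moments of $\mathcal N(0,1)$, with $C_W=\mathbb Ee^{W^2/4}<\infty$. Suppose that $\langle v,x\rangle=\rho_0W+\sqrt{1-\rho_0^2}\,\xi$, that $x$ is independently standard Gaussian on $v^\perp$, and that there is no label. Then $\zeta_q=\rho_0^q\,\mathbb Eh_q(W)$. Cramér's bound $|h_q(w)|\le e^{w^2/4}$ gives Assumption 1 with $\rho=C_W\rho_0$, provided this is at most $1/4$.

**Theorem 4 (Multi-pass lower bound).** *Under Assumption 1, consider any $(N,T,s)$-algorithm and put $\beta=\max\{1,Ts/d\}$. Let $Q_v$ and $Q_0$ be the laws of its final state under $P_v^{\otimes N}$ and $P_0^{\otimes N}$. Then*
$$\mathbb E_v\,\mathrm{TV}(Q_v,Q_0)\le C_k\Gamma^{6k}\lambda\Big(\beta^k+\frac{\beta N}{d^\kappa}\Big)^{1/2}+\frac1d .\tag{2}$$

Under $Q_0$, a unit vector $\hat v$ computed from the final state is independent of $v$. Its expected squared overlap with $v$ is then $1/d$. This gives the following consequence of (2).

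**Corollary 5 (Samples, passes and memory).** *Fix $k$ and $c>0$, and let $d$ be large. Suppose that $Ts\ge d$ and that, on samples from $P_v$, the algorithm achieves $\mathbb E\langle v,\hat v\rangle^2\ge c$. Then, with constants depending on $k$ and $c$,*
$$Ts\gtrsim\frac d{\rho^2\Gamma^{12}}\qquad\text{or}\qquad N\lambda^2Ts\gtrsim\frac{d^{\lfloor k/2\rfloor+1}}{\Gamma^{12k}} .$$
*In particular, for even $k$ and fixed $a,\varepsilon>0$:*

1. *If $T\le\log^ad$, $s\le d\log^ad$ and $d^{-O(1)}\le\rho\le(\log d)^{-a-7}$, then*
$$N\gtrsim\frac{d^{k/2}}{\lambda^2(\log d)^{12k+2a}}.$$
2. *If $\rho=d^{-a}$, $s\le d^{1+o(1)}$ and $N\lambda^2\le d^{k/2-\varepsilon}$, then $T\ge d^{\min\{2a,\varepsilon\}-o(1)}$.*

The exponent $k/2$ is that of the partial-trace spectral estimators of Dudeja and Hsu (2024) and Damian et al. (2024). For even $k$, these can be run by power iteration in nearly linear memory.

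Part 1 covers cyclic multi-epoch training of any model whose parameters and optimizer state fit in $d\log^ad$ bits, with any loss and any update rule. Part 2 shows that polynomially many passes are needed throughout the conjectured hard regime, however small $a$ is.

## 5 Application to Parity with Noise

Let $v$ be uniform on $\mathbb F_2^n$. A sample consists of a uniform $a\in\mathbb F_2^n$ and a label $b\in\{\pm1\}$. The label equals $(-1)^{\langle v,a\rangle}$ with probability $(1+\lambda)/2$.

**Theorem 6 (Many-pass parity learning).** *For every fixed $\lambda\in(0,1)$ there is $c_\lambda>0$ such that every $(N,T,s)$-algorithm that recovers $v$ with probability at least $1/2$ satisfies*
$$\max\{Ts,n\}\cdot\log_2^3(2N)\ge c_\lambda n^2 .$$

For example, $n^{1.4}$ bits and $\sqrt n$ passes require $2^{\Omega(n^{1/30})}$ samples. For a constant number of passes, the bound of Lyu et al. (2023) is stronger and also covers noiseless parities.

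## 6 Conclusions and Discussions

Theorem 1 turns estimates for one short message into lower bounds for algorithms that pass over their data repeatedly. For single-index models and NGCA with even $k$, it yields the sample exponent $k/2$ at nearly linear memory and inverse-polylogarithmic signal strength.

Three questions remain.

- **Constant signal strength.** Proposition 2 loses a polylogarithmic factor per Hermite degree, which we absorb in $\rho$.
- **Odd $k$.** Our sample exponent is $(k-1)/2$ rather than $k/2$.
- **Reshuffled data.** The proof of Theorem 1 requires the same sample order in every pass.

# Appendix

## A Preliminaries

We use four standard facts. Here $g$ is a standard Gaussian vector.

**(F1) Gaussian concentration** (Ledoux and Talagrand, 1991). For a seminorm $\Phi$ and $m\ge2$,
$$\|\Phi(g)\|_m\le\mathbb E\Phi(g)+C\sqrt m\,\sup_{|f|=1}\Phi(f).$$

**(F2) Matrix Gaussian series** (Tropp, 2015, Theorem 4.1.1). For $n_1\times n_2$ matrices $B_i$,
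$$\mathbb E\Big\|\sum_ig_iB_i\Big\|_{\rm op}\le\sqrt{2\log(n_1+n_2)}\,\Big(\Big\|\sum_iB_iB_i^\top\Big\|_{\rm op}^{1/2}+\Big\|\sum_iB_i^\top B_i\Big\|_{\rm op}^{1/2}\Big).$$
The two terms are the operator norms of the horizontal and vertical concatenations of the $B_i$.

**(F3) Hypercontractivity and Wick products** (Janson, 1997). A polynomial $P$ of degree at most $D$ satisfies $\|P(g)\|_p\le p^{D/2}\|P(g)\|_2$ for $p\ge2$. The Hermite tensor $\mathrm{He}_f(g)$ of order $f$ satisfies $\|\langle u,\mathrm{He}_f(g)\rangle\|_2\le\sqrt{f!}\,|u|$. For vectors $u_1,\dots,u_D$,
$$\prod_{e}\langle u_e,g\rangle=\sum_{\mathcal M}\ \prod_{\{e,e'\}\in\mathcal M}\langle u_e,u_{e'}\rangle\ \Big\langle\bigotimes_{e\text{ free}}u_e,\ \mathrm{He}_{D-2|\mathcal M|}(g)\Big\rangle .$$
The sum runs over the partial matchings of $[D]$, of which there are at most $D^D$.

**(F4) Euler's theorem.** Suppose that every component of a multigraph has a vertex of odd degree. Then its edges can be partitioned into open trails so that each vertex of degree $r$ is passed through exactly $\lfloor r/2\rfloor$ times. A *passage* is a pair of consecutive edges of a trail.

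## B Proofs for Section 2

### Proof of Theorem 1

**Step 1: Factorization.** Split $I$ into adjacent intervals $I'$ and $I''$, and fix values of $\tau_{I'}$ and $\tau_{I''}$ that occur together. By induction over the execution, these values occur exactly when three conditions hold:

- the samples in $I'$ map each prescribed entry state to the prescribed exit state;
- the same is true for $I''$;
- the samples outside $I$ produce the prescribed entry states of $I$, starting from the initial state or the preceding exit state.

The conditions concern disjoint sets of samples. Hence $Z_{I'}$ and $Z_{I''}$ are conditionally independent given $(\tau_{I'},\tau_{I''})$. The same argument shows that their conditional laws are those given $\tau_{I'}$ and $\tau_{I''}$, respectively. Since $\tau_I$ is a function of this pair,
$$L_I=\mathbb E_0[L_{I'}L_{I''}\mid\tau_I],\qquad A_I=\mathbb E_0[A_{I'}A_{I''}-R_{I',I''}\mid\tau_I].\tag{3}$$

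**Step 2: A one-sided inequality.** If $|a'|,|a''|\le K$ and $l',l''\ge0$, then
$$a'a''-l'l''\le K\big(|a'-l'|+|a''-l''|\big).\tag{4}$$
To see this, replace $l'$ and $l''$ by their minima with $K$. This does not decrease the left side or increase the right side. Then use $a'a''-l'l''=a'(a''-l'')+l''(a'-l')$.

**Step 3: Recursion.** Put $\varepsilon_I=\|L_I-A_I\|_1$. Both variables have mean one, so $\varepsilon_I=2\,\mathbb E(A_I-L_I)_+$.

Take $K=M^2$ and $V=\max\{|A_{I'}|,|A_{I''}|\}$. Then
$$\mathbb E\big[V^2\mathbf 1\{V>K\}\big]\le K^{2-p}\,\mathbb EV^p\le2M^{4-p}.$$
Apply Jensen's inequality in (3). Use (4) when $V\le K$, and use $L_{I'}L_{I''}\ge0$ otherwise. This gives
$$\varepsilon_I\le2M^2(\varepsilon_{I'}+\varepsilon_{I''})+2\eta+4M^{4-p}.$$
For a singleton, $\varepsilon_I\le\delta$. Repeated halving reaches singletons after at most $H$ steps. Since $4M^2\le M^4$, summing the geometric series proves the theorem. ∎

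## C Proofs for Section 3

### C.1 Proof of Lemma 3

Write $\langle U,w\rangle=d^{-D/2}\,\mathcal T((G_e)_e)$, where $\mathcal T$ is a multilinear form. Each leg carries a sample index in $[N]$ and a coordinate index in $[d]$. Up to a reordering of indices, the coefficient tensor of $\mathcal T$ is
$$\bigotimes_c\Big(\sum_{i=1}^Na_{c,i}\,\mathbf e_i^{\otimes q_c}\Big)\ \otimes\bigotimes_{\{e,e'\}\in\mathcal M}\Big(\sum_{\alpha=1}^d\mathbf e_\alpha\otimes\mathbf e_\alpha\Big)\ \otimes\ w.\tag{5}$$

**Step 1: Iterated concentration.** Apply (F1) to the matrices $G_e$ one at a time. After each step, every resulting term is a seminorm in each remaining matrix. Using Minkowski's inequality and $\sup\mathbb E\le\mathbb E\sup$, we obtain
$$\|\mathcal T(G)\|_m\le\sum_{\mathcal A}(C\sqrt m)^{|\mathcal A|}\ \mathbb E\sup_{|f_e|=1,\ e\in\mathcal A}\big|\mathcal T(f_{\mathcal A},G_{\mathcal A^c})\big|.\tag{6}$$
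The sum is over all sets $\mathcal A$ of legs. Fix one such set.

**Step 2: Choosing a flattening.** Form a multigraph with one vertex for each node, one for each matched pair, and one for each free leg. Its edges are the legs. Each leg joins its node to its pair vertex or to its free-leg vertex.

The network is open, so every component has a vertex of degree one. Decompose the edges into trails by (F4). Along each trail, assign the legs of $\mathcal A$ alternately to $\mathcal A_1$ and $\mathcal A_2$.

Call a node *frozen* if at least two of its legs lie in $\mathcal A$. For a choice $\mathbf i$ of sample indices at the frozen nodes, let $\mathcal T_{\mathbf i}$ be the corresponding summand of $\mathcal T$. Let $B_{\mathbf i}(G_{\mathcal A^c})$ be its matrix with the legs of $\mathcal A_1$ as rows and those of $\mathcal A_2$ as columns.

The form $\mathcal T_{\mathbf i}$ uses only row $i_c$ of each matrix at a frozen node $c$. For unit matrices $f_e$, therefore,
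$$|\mathcal T_{\mathbf i}(f_{\mathcal A},G_{\mathcal A^c})|\le\|B_{\mathbf i}\|_{\rm op}\prod_{c\text{ frozen}}\ \prod_{e\in\mathcal A\text{ at }c}|f_e[i_c]|.$$
At a frozen node the inner product has at least two factors, so its sum over $i_c$ is at most $1$ by Cauchy–Schwarz. Hence the supremum in (6) is at most
$$\max_{\mathbf i}\|B_{\mathbf i}\|_{\rm op}=\Big\|\bigoplus_{\mathbf i}B_{\mathbf i}\Big\|_{\rm op}.$$

**Step 3: Iterated matrix concentration.** Apply (F2) to this block-diagonal matrix, once for each leg outside $\mathcal A$. Each application moves that leg to the rows or to the columns. It preserves the block structure up to permutations, and all dimensions are at most $(N^2d)^D$. Thus
$$\mathbb E\Big\|\bigoplus_{\mathbf i}B_{\mathbf i}\Big\|_{\rm op}\le\big(C\sqrt{D\Gamma}\big)^D\max_{\mathcal R,\mathbf i}\|\mathcal T_{\mathbf i}\|_{\mathcal R}.\tag{7}$$
Here $\mathcal R$ ranges over sets of legs that contain $\mathcal A_1$ and avoid $\mathcal A_2$. The norm $\|\cdot\|_{\mathcal R}$ is the operator norm with row legs $\mathcal R$ and column legs $\mathcal R^c$.

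Fix $\mathcal R$. Call a vertex *cut* if it has legs in both $\mathcal R$ and $\mathcal R^c$. Let $u$ be the number of nodes that are neither cut nor frozen. Let $b$ be the number of uncut matched pairs.

By (5), the matrix in (7) is a Kronecker product. Each of the $u$ nodes contributes a factor of norm at most $\sqrt N$. Each of the $b$ pairs contributes $\sqrt d$. All other factors, including $w$, have norm at most $1$. Therefore
$$\|\mathcal T_{\mathbf i}\|_{\mathcal R}^2\le N^ud^{\,b}.\tag{8}$$

**Step 4: Counting along the trails.** A trail containing $t$ legs of $\mathcal A$ switches between $\mathcal R$ and $\mathcal R^c$ at least $t-1$ times. Every switch is a passage through a cut vertex. So $|\mathcal A|$ is at most the number of trails plus the number of passages through cut vertices.

On the other hand, $D$ equals the number of trails plus the number of all passages. An uncut pair has one passage, and an uncut node has $\lfloor q_c/2\rfloor\ge\kappa$ passages. Hence
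$$|\mathcal A|\le D-b-\kappa u.$$
Together with (8), this gives
$$d^{-D}m^{|\mathcal A|}\|\mathcal T_{\mathbf i}\|_{\mathcal R}^2\le\Big(\frac md\Big)^{|\mathcal A|}\Big(\frac N{d^\kappa}\Big)^u\le\prod_c\max\Big\{\Big(\frac md\Big)^{q_c},\frac md\cdot\frac N{d^\kappa}\Big\}.$$
The last step uses $m\ge d$ and the fact that each of the $u$ nodes has at most one leg in $\mathcal A$. Substitute into (7) and (6), and sum over the $2^D$ choices of $\mathcal A$. ∎

### C.2 Proof of Proposition 2

**Step 1: Decoupling.** Give node $c$ exactly $q_c$ legs. For $i\in I_c$, realize $x_i$ as $q_c^{-1/2}\sum_{e\text{ at }c}G_e[i]$. For every unit vector $v$,
$$h_{q_c}(\langle v,x_i\rangle)=\Big(\frac{q_c^{q_c}}{q_c!}\Big)^{1/2}\,\mathbb E_0\Big[\prod_{e\text{ at }c}\langle G_e[i],v\rangle\,\Big|\,x_i\Big].$$
This identity follows by taking inner products with each Hermite polynomial. The sets $I_c$ are disjoint, and $q^q/q!\le\exp(q)$. Hence $|\mathbb E_0[F\mid\tau]|\le\exp(D/2)\,|P_\tau(v)|$, where
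$$P_\tau(v)=\mathbb E_0\Big[\prod_c\sum_{i\in I_c}a_c(y_i)\prod_{e\text{ at }c}\langle G_e[i],v\rangle\,\Big|\,\tau\Big].$$

**Step 2: Expansion in the parameter.** The polynomial $P_\tau$ is homogeneous of degree $D$. Let $g\sim\mathcal N(0,I_d)$ be independent of everything else. Since $\mathbb E(|g|/\sqrt d)^{Dp}\ge1$, we have $\|P_\tau(v)\|_p\le\|P_\tau(g/\sqrt d)\|_p$.

Expand by (F3). Each of the at most $D^D$ matchings gives a tensor of the form (1), with $a_{c,i}=a_c(y_i)\mathbf 1\{i\in I_c\}$. This tensor factors as $YU$. The scalar $Y$ comes from the components without free legs, and $U$ comes from the remaining open network. Empty factors equal $1$. By (F3),
$$\|P_\tau(v)\|_p\le D^D(pD)^{D/2}\max_{\mathcal M}\Big\|\,\big|\mathbb E_0[YU\mid\tau]\big|\,\Big\|_p.\tag{9}$$

**Step 3: A maximal inequality.** For each value $t$ of $\tau$, choose a unit tensor $w_t$ in the direction of $\mathbb E_0[YU\mid\tau=t]$. Put $m=2p\beta d$. The inequalities of Jensen and Hölder give
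$$\Big\|\,\big|\mathbb E_0[YU\mid\tau]\big|\,\Big\|_p\le\|Y\|_{2p}\,\Big\|\max_t|\langle U,w_t\rangle|\Big\|_m\le2\,\|Y\|_{2p}\max_t\|\langle U,w_t\rangle\|_m .\tag{10}$$
For the second inequality, bound the maximum of the $m$-th powers by their sum and use $2^{2\beta d/m}\le2$.

**Step 4: The two factors.** Condition on the labels. Suppose that $Y$ involves $j_0$ nodes and $D_0$ legs. It is multilinear in independent Gaussian matrices, so by (5) its second moment is at most
$$d^{-D_0}N^{j_0}d^{D_0/2}\le(N/d^\kappa)^{j_0}.$$
By (F3), $\|Y\|_{2p}\le(2p)^{D_0/2}(N/d^\kappa)^{j_0/2}$. Lemma 3 bounds $\|\langle U,w_t\rangle\|_m$, with $m/d=2p\beta$. Both bounds are uniform in the labels. Substituting them into (10) and (9) proves the proposition. ∎

## D Proofs for Section 4

### Proof of Theorem 4

Put $H=\lceil\log_2N\rceil$ and $J=p=\lceil4H+\log_2d\rceil+7$, so that $J\le C\Gamma$.

We may assume that the first term on the right of (2) is at most $1$. By choosing $C_k$ large, we may then assume that $\Gamma^6\rho\sqrt\beta$ is smaller than any prescribed universal constant.

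**Step 1: Truncating the likelihood.** Let $\Lambda=e\rho\sqrt J$, which is at most $1$, and define
$$g_v(x,y)=\sum_{q=k}^J\zeta_q(y)\,\mathbf 1\{|\zeta_q(y)|\le\Lambda^q\}\,h_q(\langle v,x\rangle).$$
This function has mean zero under $P_0$. The omitted degrees $q>J$ contribute at most $\sum_{q>J}(\rho\sqrt2)^q\le2^{-J}$ in $L^1$. Assumption 1 with $r=J$ gives
$$\mathbb E\big[|\zeta_q|\mathbf 1\{|\zeta_q|>\Lambda^q\}\big]\le\Lambda^qe^{-qJ}.$$
Hence we may take $\delta=3\cdot2^{-J}$ in Theorem 1.

**Step 2: Bounding low-degree terms.** Color the elements of an interval $I$ independently and uniformly with $j\ge1$ colors. If $I_1,\dots,I_j$ are the color classes, then
$$e_j(I)=\frac{j^j}{j!}\ \mathbb E_{\rm colors}\prod_{c=1}^j\sum_{i\in I_c}g_v(Z_i).$$
Apply this to $I'$ and $I''$ separately, with $j',j''\le J$ and $j'+j''\ge1$. Expand each factor by Hermite degree.

Each resulting term is $\Lambda^D$ times a function covered by Proposition 2, with $D\le2J^2$. Moreover $\Lambda\cdot CpD^2\sqrt\Gamma\le C'\Gamma^6\rho$ for a universal constant $C'$. Using $j^j/j!\le e^j$, we obtain, for every boundary statistic $\tau$,
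$$\big\|\mathbb E_0[e_{j'}(I')e_{j''}(I'')\mid\tau]\big\|_p\le2\gamma^{j'+j''},\tag{11}$$
where
$$\gamma=e\sum_{q\ge k}(C'\Gamma^6\rho)^q\max\Big\{\beta^q,\frac{\beta N}{d^\kappa}\Big\}^{1/2}\le4e\,(C'\Gamma^6)^k\lambda\Big(\beta^k+\frac{\beta N}{d^\kappa}\Big)^{1/2}.$$
The last inequality uses $C'\Gamma^6\rho\sqrt\beta\le1/2$. The case $j''=0$ of (11) bounds a single $e_j(I)$. Enlarging $C_k$ if necessary, we have $\gamma\le1/4$.

**Step 3: Applying the approximation theorem.** By (11),
$$\|A_I-1\|_p\le\frac{2\gamma}{1-\gamma}\le3\gamma .$$
So Theorem 1 applies with $M=2$ and $\eta=2(J+1)^24^{-J}\le5\cdot2^{-J}$. It yields
$$\|L_{[N]}-A_{[N]}\|_1\le2^{4H}(3+10+64)\,2^{-J}\le1/d.$$
The final state is a function of $\tau_{[N]}$. Therefore
$$\mathbb E_v\,\mathrm{TV}(Q_v,Q_0)\le\|L_{[N]}-1\|_1\le3\gamma+1/d,$$
which proves (2). ∎

## E Proofs for Section 5

### Proof of Theorem 6

Let $P_0$ be uniform on $\mathbb F_2^n\times\{\pm1\}$. Take $g_v(a,b)=\ell_v(a,b)-1=\lambda b(-1)^{\langle v,a\rangle}$, so that $\delta=0$. Put $B=\max\{Ts,n\}$ and $H=\lceil\log_2N\rceil$, and set
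$$r=\lceil4B/n\rceil+1,\qquad M=2^{r+2},\qquad p=4H+9,$$
$$J=\Big\lceil\frac{(4H+6)\log M}{\log(1/\lambda)}\Big\rceil,\qquad W=(N+1)^{2J}.$$
Suppose that $B\log_2^3(2N)<c_\lambda n^2$. For $c_\lambda$ small enough, this implies
$$W^{p+1}\le2^{n/2}\qquad\text{and}\qquad M2^{-n/2}\le1/4 .$$

**Step 1: A compression bound.** Let $\mathcal S$ be a family of subsets of $[N]$ whose sizes lie between $j_0\ge1$ and $2J$. Then $|\mathcal S|\le W$. Put $F=\sum_{S\in\mathcal S}\prod_{i\in S}g_v(Z_i)$. We claim that every statistic $\tau$ with at most $2^{2B}$ values satisfies
$$\big\|\mathbb E_0[F\mid\tau]\big\|_p\le2^{r+1}\lambda^{j_0}.\tag{12}$$

For each value $t$, choose a function $\varphi_t(v)$ of unit norm in $L^{p/(p-1)}$ whose inner product with $\mathbb E_0[F\mid\tau=t]$ equals the $L^p$ norm of the latter. By Jensen's inequality, the left side of (12) is at most $\|X\|_p$, where
$$X=\sum_{S\in\mathcal S}\lambda^{|S|}\,b_S\,\hat\varphi_\tau(a_S),\qquad a_S=\sum_{i\in S}a_i,\qquad b_S=\prod_{i\in S}b_i .$$
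The Hausdorff–Young inequality gives $\sum_a|\hat\varphi_t(a)|^p\le1$. Thus $|\hat\varphi_t|\le1$, and the set $E_t=\{a:|\hat\varphi_t(a)|>1/W\}$ has at most $W^p$ elements.

View the sets $S$ as vectors in $\mathbb F_2^N$. Linearly independent sets have independent uniform sums $a_S$. Consider the event that, for some $t$, there are $r$ linearly independent members of $\mathcal S$ with $a_S\in E_t$. Its probability is at most
$$2^{2B}\big(W^{p+1}2^{-n}\big)^r\le2^{2B-nr/2}\le2^{-n/2}\le W^{-p}.$$

Outside this event, at most $2^r$ sets have $a_S\in E_\tau$, so $|X|\le\lambda^{j_0}(2^r+1)$. On the event, $|X|\le\lambda^{j_0}W$. Hence $\|X\|_p\le\lambda^{j_0}(2^r+2)$, which proves (12).

**Step 2: The success probability.** By (12), we have $\|A_I\|_p\le M$, and we may take $\eta=M\lambda^J\le M^{-4H-5}$. Theorem 1 gives
$$\|L_{[N]}-A_{[N]}\|_1\le6M^{-5}<1/4.$$
In the reference experiment, the output $\hat v$ equals $v$ with probability at most $2^{-n}$. By Cauchy–Schwarz, the true success probability is
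$$\mathbb E\big[L_{[N]}\mathbf 1\{\hat v=v\}\big]\le\|A_{[N]}\|_2\,2^{-n/2}+6M^{-5}<1/2 .$$
This contradicts the assumed success probability. ∎
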